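# An Approximation Scheme for the Multiple Depot, Multiple Travelling Salesman Problem with Any Number of Vehicles and Costs of Bounded Distortion in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract—** Rathinam and Sengupta gave a 2-approximation algorithm for routing $k$ vehicles from their depots to distinct final locations so that every destination is visited and every vehicle visits at least one. This paper lowers the factor to $1+\varepsilon$, for every $\varepsilon>0$, when the sites have given positions in the plane and the costs satisfy the triangle inequality and lie within a constant factor $\lambda$ of the distances. Euclidean costs are a special case, and the costs need not be symmetric. The algorithm is deterministic. For fixed $\lambda$ and $\varepsilon$, its running time is a polynomial whose degree does not depend on $k$. In every fixed higher dimension it runs in quasi-polynomial time. The main step gathers the vehicles that cross a line into bundles of equal size, so that the traffic across the line can be described by logarithmically many bits. No improvement is claimed for arbitrary metrics, for which a polynomial-time approximation scheme is impossible unless P = NP.

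## I. Introduction

Consider a fleet of unmanned aerial vehicles that must inspect a set of destinations and then occupy a set of landing sites, one vehicle to a site. A planner has three decisions to make:

i. which destinations each vehicle inspects;

ii. the order in which it inspects them;

iii. where it lands.

The aim is to minimize the total cost of travel. Following [1], we call this problem the **MVMDP**. With one vehicle it contains the Travelling Salesman Problem (TSP), and with as many vehicles as destinations it becomes a pair of assignment problems. An algorithm has *approximation factor* $\alpha$ if its solution never costs more than $\alpha$ times the optimum. An *approximation scheme* attains the factor $1+\varepsilon$ for any prescribed $\varepsilon>0$.

For the symmetric TSP with the triangle inequality, Christofides [2] obtained the factor $3/2$, which was lowered slightly in [3]. This problem has no polynomial-time scheme unless P = NP [4]. For Euclidean costs, Arora [5] and Mitchell [6] gave such schemes, and Bartal, Gottlieb and Krauthgamer [7] extended the result to doubling metrics.

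Less is known when the number $k$ of vehicles is part of the input.

- For the symmetric MVMDP, Rathinam and Sengupta [1] obtained the factor 2 by matroid intersection. Yang and Liu [8] obtained $2-1/(2k+1)$ for paths between multiple depots and terminals.
- For closed tours from several depots, Zhao, Liu and Xiao [9] recently obtained $1+1/\sqrt2$. Factors near $3/2$ are known for this and related problems in time exponential in $k$ [10], [11].
- For general asymmetric costs, with vehicles allowed to visit no destination, Christalla and Traub [12] obtained the factor $O(k)$.

We know of no earlier polynomial-time scheme for the MVMDP with unbounded $k$, even in the Euclidean plane. Arora's method patches a tour so that it crosses each dividing line only a few times. This cannot be done here, because a line with $j$ more depots than final locations on one side must be crossed at least $j$ times. Recording the number of vehicles at each of logarithmically many portals gives tables of quasi-polynomial size. Running times of this kind appear in the schemes for geometric problems with flows or many vehicles in [13], [14].

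This paper has two contributions. Here $N$ is the total number of sites.

- **A $(1+\varepsilon)$-approximation algorithm for any $k$**, for sites in the plane whose costs satisfy the triangle inequality and lie within a factor $\lambda$ of the distances. Its running time is $N^{O((\lambda/\varepsilon)^4)}$ times a polynomial in the input length. For fixed $\lambda$ and $\varepsilon$, the same algorithm takes quasi-polynomial time in any fixed dimension.
- **A lower bound within a factor $1+\varepsilon$ of the optimum** on the same instances. The Held–Karp bound of [1] can be only about half of the optimum, even on a line.

The hypothesis on the costs covers every fixed norm. It also covers least-risk costs when the risk per unit length lies between two positive constants, and flight times in a wind that never exceeds a fixed fraction (less than one) of the airspeed.

Several tools are borrowed. Random dissections and portals come from [5]. Rounding the ends of an edge to a grid matched to its length follows the net-respecting tours of [7]. Connectivity is handled by the representative sets of [15], and the separation of a multigraph into a forest and a transportation problem follows work on the many-visits TSP [16]. The added step is the bundling of crossings in Lemma III.2, which adapts the linear grouping used in bin packing [17].

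## II. Formulation of the Multiple Depot, Multiple TSP

Let $V$ be a set of $n$ destinations, $S$ a set of $k$ depots and $F$ a set of $k$ final locations, where $1\le k\le n$. The $N=n+2k$ members of these disjoint sets are called *sites*. Each ordered pair of sites has a rational cost $C_{uv}$.

**Problem II.1.** Find $k$ paths of minimum total cost subject to the following constraints.

i. Each path starts in $S$ and ends in $F$, and its other sites are destinations.

ii. Each site lies on exactly one path and occurs there once.

iii. Each path contains at least one destination.

Let $C_{opt}$ denote the optimal cost. Every solution has $n+k\le N$ edges.

Fix a dimension $d\ge2$. Constants in $O(\cdot)$ may depend on $d$. Write $\|\cdot\|$ for the maximum norm. We assume that each site has a given position in $\mathbb Q^d$, denoted by the same letter as the site. Positions may coincide. We also assume that, for a given rational $\lambda\ge1$ and all sites $u,v,w$,

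$$C_{uw}\le C_{uv}+C_{vw},\qquad \|u-v\|\le C_{uv}\le\lambda\|u-v\|. \tag{1}$$

Irrational costs such as Euclidean distances can be rounded up by a factor of at most $1+\varepsilon$ and then replaced by shortest path costs. This preserves (1) with $\lambda$ multiplied by $1+\varepsilon$.

The algorithm routes vehicles through points that are not sites, so we first extend the costs.

**Lemma II.1.** For $x,y\in\mathbb R^d$, let

$$c(x,y)=\min\Big\{\lambda\|x-y\|,\ \min_{u,v\text{ sites}}\big(\lambda\|x-u\|+C_{uv}+\lambda\|v-y\|\big)\Big\}.$$

Then $c$ agrees with $C$ on the sites, satisfies the triangle inequality, and obeys

$$\|x-y\|\le c(x,y)\le\lambda\|x-y\|. \tag{2}$$

*Proof:* Consider chains from $x$ to $y$ with two kinds of steps. A step between arbitrary points $p,q$ costs $\lambda\|p-q\|$, and a step between sites $u,v$ may instead cost $C_{uv}$. Consecutive steps of the first kind can be merged without raising the cost. By (1), the part of a chain between its first and last site can then be replaced by one step of the second kind. Hence $c$ is the least cost of a chain. This gives the triangle inequality and the agreement with $C$. Every step costs at least its length, which gives the lower bound in (2). The upper bound holds by definition. ■

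We now restate Problem II.1 in terms of flows. A *location* is a point occupied by at least one site. Let $n_S(z)$, $n_V(z)$ and $n_F(z)$ count the depots, destinations and final locations at a point $z$.

An *arc* $e$ is an ordered pair of points $(p,q)$, possibly equal, together with a colour, 1 or 2. Its cost is $c(p,q)$ and its length is $\|e\|=\|p-q\|$. Colour 1 represents a vehicle that has not yet visited a destination. Sums of arc multisets are unions with multiplicity.

The *degree function* $\deg X$ of an arc multiset $X$ assigns four numbers to each point: its out-degrees $\mathrm{out}_1,\mathrm{out}_2$ and in-degrees $\mathrm{in}_1,\mathrm{in}_2$ in the two colours. We call $X$ *balanced at $z$* if, for some integer $a_z$ with $0\le a_z\le n_V(z)$,

$$\mathrm{out}_1(z)-\mathrm{in}_1(z)=n_S(z)-a_z,\qquad \mathrm{out}_2(z)-\mathrm{in}_2(z)=a_z-n_F(z). \tag{3}$$

We call $X$ *rooted* if every location and every end of an arc is connected to the position of some depot, ignoring directions and colours. A *plan* is a finite rooted arc multiset that is balanced at every point.

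**Problem II.2.** Find a plan of minimum cost.

**Lemma II.2.** Place the sites at any positions and measure costs by $c$. Every solution of Problem II.1 gives a plan of equal cost. Every plan can be converted, in time polynomial in its size and $N$, into a solution of no greater cost.

*Proof:* Given a solution, give colour 1 to the first edge of each path and colour 2 to the other edges. Equation (3) holds with $a_z$ equal to the number of first destinations at $z$, and the multiset is rooted.

Conversely, take a plan. Summing (3) over all points gives $\sum_z a_z=k$. Mark $a_z$ destinations at each $z$. By flow decomposition, the arcs of colour 1 split into directed cycles and $k$ walks that match the depots to the marked destinations. The arcs of colour 2 split into directed cycles and $k$ walks that match the marked destinations to $F$. Walks without arcs are allowed. Concatenation gives $k$ walks from $S$ to $F$, each with its own marked destination.

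As long as cycles remain, one of them shares a point with a walk, because the plan is rooted. Insert that cycle into the walk. At the end, every location lies on a walk. Assign each unmarked destination to one passage of a walk through its position, and shortcut everything else. By the triangle inequality the cost does not rise. ■

## III. Upper Bounds

Let $0<\varepsilon\le1$, and let $\delta$ be the largest power of $1/2$ that is at most $\varepsilon/(70d\lambda)$. If $\delta<1/N$, all solutions can be enumerated in $N^{O(N)}\le N^{O(1/\delta)}$ steps. We therefore assume $\delta\ge1/N$. Put

$$H=d\big\lceil\log_{4/3}(2N^4)\big\rceil,$$

let $m$ be the least power of two with $m\ge H/\delta$, and put

$$M=m^{d-1},\qquad h=(4\delta^{-2}+1)^d.$$

A *grid instance* has at most $N$ sites, all in $(m/\delta)\mathbb Z^d\cap[0,mN^4]^d$, and a cost $c$ satisfying (2) and the triangle inequality. We first show that a feasible grid instance has a nearly optimal plan of a restricted form. The algorithm then reduces the given instance to grid instances.

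### A. Boxes, portals and hubs

The *root box* is $[-\frac12,mN^4+\frac12]^d$. A *box* is a subset $B=\prod_i[a_i,b_i]$ of the root box with $a_i<b_i$ in $\mathbb Z+\frac12$. Let $L=L(B)$ be its longest side length. We call $B$ *small* if $L\le m$.

If $B$ is not small, let $i$ be the first coordinate with $b_i-a_i=L$. A *cut* of $B$ is a set $B\cap\{x_i=t\}$, where $t-a_i$ is an integer in $[L/4,3L/4]$. There are at least $L/2-1\ge L/4$ cuts, and each divides $B$ into two boxes. A *dissection* is a binary tree obtained by cutting the root box repeatedly until all pieces are small.

A side is cut only while it exceeds $m$, and each cut reduces it to at most $3/4$ of its length. Every dissection therefore has depth at most $H$. Along a branch, $L$ never increases, and it falls to at most $3L/4$ within $d$ steps. The total number of possible boxes and cuts is $N^{O(1)}$.

Put $s=\lceil L/m\rceil\le2L/m$. The *portals* of a cut are its points whose $j$-th coordinate lies in $a_j+\frac12+s\mathbb Z$ for all $j\ne i$. A cut has at most $M$ portals, and each point of the cut is within distance $s$ of one of them. A portal lies in the interior of $B$ and has exactly one noninteger coordinate. By sweeping back and forth through their grid, we order the portals so that consecutive ones are at distance $s$.

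A function on $\mathbb R^d$ is *bundled* if it has the form

$$b\,u+b'\,\mathbf 1_z, \tag{4}$$

where $b,b'\in\{0,\dots,3N\}$, $z$ is a portal of some cut, and $u$ is a nonnegative integer function supported on the portals of that cut with sum at most $M$. In particular, the zero function is bundled.

For any box $B$, let $\rho(B)$ be the least power of two that is at least $\max\{m,\delta^2L/4\}$. The *hubs* of $B$ are the points of $B\cap\rho(B)\mathbb Z^d$. There are at most $h$ of them. Let $\Omega(B)$ be the interior of $B$ with the hubs removed. Since the grids are nested,

$$\text{if }B'\subseteq B,\text{ then every hub of }B\text{ in }B'\text{ is a hub of }B',\text{ and }\Omega(B')\subseteq\Omega(B). \tag{5}$$

If $B$ is small, then $\rho(B)=m$, so $\Omega(B)$ contains no location.

A degree function $\beta$ is *admissible for $B$* if it meets three conditions.

i. It vanishes except on the boundary and the hubs of $B$.

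ii. Its entries at the hubs are at most $3N$.

iii. On each facet of $B$, each of its four components agrees with some bundled function.

**Lemma III.1.** A box has $2^{O(h\log N+M)}$ admissible functions, and they can be listed in time of the same order. Each is nonzero at $O(h+M)$ points.

*Proof:* For a given cut, there are at most $\binom{2M}{M}\le4^M$ choices of $u$ in (4). Hence there are $N^{O(1)}M4^M$ bundled functions in all, each nonzero at no more than $M+1$ points. An admissible function is determined by $8d$ bundled functions and at most $4h$ integers in $\{0,\dots,3N\}$. ■

In the plane, $M=O(\delta^{-1}\log N)$, so this count is polynomial in $N$ for fixed $\delta$. The next lemma shows that bundling costs no more, up to a factor two, than the usual bound for moving each crossing to its nearest portal.

**Lemma III.2.** Let $x_1,\dots,x_K$ be points of a cut, with $K\le3N$. There are portals $z_1,\dots,z_K$ of that cut such that $\sum_j\mathbf 1_{z_j}$ is bundled and

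$$\sum_j\|x_j-z_j\|\le2Ks.$$

*Proof:* Assume $K>0$. Move each point to a nearest portal. The total movement is at most $Ks$.

Now sort the points in the order of their portals, and put $b=\lceil K/M\rceil$. Divide the sorted list into consecutive groups of $b$ points, allowing the last group to be smaller. There are at most $M$ groups. Move all points of a group to the portal of its first point. The resulting counts have the form (4).

Call the difference between the last and first portal indices of a group its span. The spans sum to less than $M$. In each group at most $b-1$ points move, each by at most $s$ times the span. The second movement therefore totals at most $(b-1)Ms\le Ks$. ■

### B. A nearly optimal plan with admissible degrees

A plan $Z$ is *decomposable* if there is a dissection and a representation $Z=\sum_BR_B$, with one term for each box of the dissection, satisfying two conditions.

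- **(D1)** The ends of $R_B$ are hubs of $B$. If $B$ is small, boundary points of $B$ are allowed as well.
- **(D2)** Let $X_B$ be the sum of $R_{B'}$ over $B$ and its descendants $B'$. Let $\beta_B$ equal $\deg X_B$ outside $\Omega(B)$ and zero on $\Omega(B)$. Then $\beta_B$ is admissible for $B$.

**Lemma III.3.** A grid instance with optimal cost $C^*$ has a decomposable plan of cost at most $e^{34d\lambda\delta}C^*$.

*Proof:* Start from the plan of an optimal solution and delete its loops. All further changes replace an arc by a directed walk of the same colour with the same ends. Such changes preserve the property of being a plan.

Each arc will be either *rigid* or *flexible*. The *weight* $w(e)$ of a rigid arc is its cost, and the weight of a flexible arc is $\lambda\|e\|$. By (2), the weight of an arc is at least its cost and at least its length.

*Step 1: rounding the ends.* Let $(u,v)$ be an arc of length $\ell$. Then $\ell\ge m/\delta$. Let $\sigma$ be the largest power of two that is at most $\delta\ell$. Round the coordinates of $u$ and $v$ down to multiples of $\sigma$, obtaining points $u',v'$ of the root box. Replace $(u,v)$ by a flexible arc $(u,u')$, a rigid arc $e=(u',v')$ and a flexible arc $(v',v)$.

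These three arcs have total weight at most $c(u,v)+4\lambda\sigma\le(1+4\lambda\delta)c(u,v)$. Since $\|e\|\le2\ell$ and $\sigma>\delta\ell/2$, the ends of $e$ lie in $\sigma\mathbb Z^d$ with

$$\sigma\ge\max\{m,\ \delta\|e\|/4\}. \tag{6}$$

The plan now has at most $3N$ arcs, all ends lie in $m\mathbb Z^d$, and the total weight is $W_0\le(1+4\lambda\delta)C^*$.

*Step 2: the dissection.* Hand all arcs to the root box. Let $E_B$ be the multiset handed to a box $B$; all its ends will lie in $B$. If $B$ is small, set $R_B=E_B$. Otherwise proceed as follows.

i. Let $R_B$ consist of the rigid arcs of $E_B$ of length at least $\delta L$. These arcs stay at $B$.

ii. Choose a cut of $B$ uniformly at random. Hand each remaining arc that does not cross the cut to the child containing it.

iii. Divide the remaining arcs that cross the cut into four classes, by colour and direction of crossing. For each class, apply Lemma III.2 to the points at which the straight segments meet the cut.

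iv. If a crossing arc $(p,q)$ receives the portal $z$, replace it by the flexible arcs $(p,z)$ and $(z,q)$. Hand the first to the child containing $p$ and the second to the child containing $q$.

Each arc of $E_B$ gives at most one arc to each child. Hence $|E_B|\le3N$ for every $B$, as Lemma III.2 requires.

By induction, each end of $E_B$ either lies in $m\mathbb Z^d$ or is a portal whose noninteger coordinate equals one of the two bounds of $B$ in that coordinate. In particular, no end of $E_B$ lies on a cut of $B$, so the procedure is well defined.

*Step 3: the result is decomposable.* For a box that is not small, (6) shows that the grid spacing $\sigma$ of each arc in $R_B$ is a multiple of $\rho(B)$. For a small box, all points of $m\mathbb Z^d$ in $B$ are hubs. This proves (D1).

The multiset $X_B$ arises from $E_B$ by subdividing arcs at portals that lie in $\Omega(B)$. So $\beta_B$ agrees with $\deg E_B$ outside $\Omega(B)$, and its entries are at most $3N$. The condition on the facets follows by induction from the root, whose boundary contains no ends. On the new facet of a child, each component of the degree function counts one class from step iii and is therefore bundled. On every other facet, the degree function is a restriction of the parent's. This proves (D2).

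*Step 4: the weight.* Condition on all choices made before $B$ is cut, and let $i$ be the coordinate to be cut. For $e=(p,q)\in E_B$, each of $p_i,q_i$ is an integer or a bound of $B$. Hence at most $|p_i-q_i|$ cuts separate $p$ from $q$, and

$$\Pr[e\text{ crosses the cut}]\le4\|e\|/L. \tag{7}$$

Suppose that $e$ meets the cut at $x$ and receives the portal $z$. Its two replacements have total weight at most $\lambda\|e\|+2\lambda\|x-z\|$. The increase in weight is thus at most a *detour charge* $2\lambda\|x-z\|$, plus a *conversion charge* $\lambda\|e\|$ if $e$ was rigid.

If $K$ arcs are split at $B$, Lemma III.2 bounds their detour charges by $4\lambda Ks\le8\lambda KL/m$. By (7), the expectation of this bound is at most $32\lambda\,w(E_B)/m$.

A rigid arc $e$ can be split only at a box with $L>\|e\|/\delta$. There its conditional expected conversion charge is at most $4\lambda\|e\|^2/L$. The boxes that receive $e$ intact lie on one branch, along which $L$ falls by a factor $3/4$ at least every $d$ steps. In every outcome, the sum of $1/L$ over those of them with $L>\|e\|/\delta$ is therefore at most $4d\delta/\|e\|$. The total expected conversion charge of $e$ is at most $16d\lambda\delta\|e\|$.

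Let $W_j$ be the expected weight of the plan after the boxes of depth less than $j$ have been processed. Let $r_j$ be the expected conversion charge at depth $j$. Boxes of equal depth receive disjoint parts of the current plan, so

$$W_{j+1}\le(1+32\lambda/m)W_j+r_j,\qquad \sum_jr_j\le16d\lambda\delta\,W_0.$$

Using $H/m\le\delta$ and $d\ge2$, we obtain

$$W_H\le e^{32\lambda\delta}(1+16d\lambda\delta)(1+4\lambda\delta)\,C^*\le e^{34d\lambda\delta}C^*.$$

Some outcome has weight, and hence cost, at most this expectation. ■

### C. The algorithm

For each entry $\Delta$ of the cost matrix, carry out the following steps. Return the cheapest solution found.

i. Link two sites if their distance is at most $\Delta$, and call the connected components *groups*. Discard $\Delta$ unless every group has equally many depots and final locations, at least one depot, and at least as many destinations as depots. If $\Delta=0$, take any solution in each group and skip the remaining steps.

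ii. Put $\eta=\delta\Delta/N$. For each group, place the origin at the lowest corner of its bounding box and move each site to a nearest point of $\eta\mathbb Z^d$. Measure costs by the function $c$ of Lemma II.1. Multiply coordinates and costs by $m/(\delta\eta)$.

iii. For each group, use the dynamic program of Lemma VI.3 in the appendix to find a plan that costs no more than any decomposable plan.

iv. Convert the plans into paths by Lemma II.2, and return the sites to their original positions.

**Theorem III.1.** Fix $d\ge2$. Let the sites have given positions in $\mathbb Q^d$, and let the costs satisfy (1). For every $k$ and every $0<\varepsilon\le1$, the algorithm returns a solution of the MVMDP of cost at most $(1+\varepsilon)C_{opt}$. It is deterministic, and its running time is

$$\exp\!\Big(O\big((\lambda/\varepsilon)^{2d}\log N+((\lambda/\varepsilon)\log N)^{d-1}\big)\Big)$$

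times a polynomial in the input length. In the plane, this factor is $N^{O((\lambda/\varepsilon)^4)}$.

*Proof:* A group has diameter at most $N\Delta=(N^2/\delta)\eta\le N^3\eta$. Since $m/\delta\le mN$, step ii produces grid instances. They are feasible by the test in step i. Lemmas III.3 and VI.3 show that step iii finds a plan for each of them. The running time follows from Lemma VI.3, because $h=O(\delta^{-2d})$, $M=O((\delta^{-1}\log N)^{d-1})$ and $\delta^{-1}=O(\lambda/\varepsilon)$.

Now let $\Delta$ be the largest edge cost in an optimal solution, so that $\Delta\le C_{opt}$. By (1), every edge of that solution has length at most $\Delta$. Each group is therefore the set of sites of some of its paths, and $\Delta$ is not discarded. If $\Delta=0$, the sites of each group coincide and the solution found has cost zero.

Otherwise, each site moves by at most $\eta/2$. In the original units, the cost of an edge changes by at most $\lambda\eta$, and the cost of a whole solution changes by at most $N\lambda\eta\le\lambda\delta C_{opt}$. So the optimal costs of the rounded groups sum to at most $(1+\lambda\delta)C_{opt}$. By Lemmas III.3 and II.2, the returned solution costs at most

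$$\big(e^{34d\lambda\delta}(1+\lambda\delta)+\lambda\delta\big)C_{opt}\le e^{35d\lambda\delta}C_{opt}\le e^{\varepsilon/2}C_{opt}\le(1+\varepsilon)C_{opt}.\qquad■$$

## IV. Lower Bounds

Suppose that the instance satisfies (1) and that the algorithm returns a solution of cost $A$. Then $A/(1+\varepsilon)$ is a lower bound on $C_{opt}$, and it is at least $C_{opt}/(1+\varepsilon)$.

The Held–Karp bound $C_{lp}$ of [1] cannot give this accuracy. Its linear program admits every convex combination of *constrained forests* in which the destinations have average degree two and the other sites have average degree one. A constrained forest spans all sites, has no edge between two members of $S\cup F$, and has one depot and one final location in each tree. The following example is the counterpart of a gap known for closed tours [11].

**Lemma IV.1.** For every integer $t\ge2$ there is a Euclidean instance on a line with $k=2$, $C_{opt}\ge2t$ and $C_{lp}\le t+1$.

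*Proof:* Put $s_1$, $f_1$ and a destination $a$ at $0$. Put $s_2$, $f_2$ and a destination $b$ at $t+1$. Put a destination $v_i$ at each $i=1,\dots,t$.

Each of the $t+1$ unit intervals has one depot and one final location on either side, so a solution crosses it an even number of times. At most one interval is not crossed, since the destinations between two uncrossed intervals could not be reached. Thus $C_{opt}\ge2t$.

Consider the forest formed by the paths $s_1av_1f_1$, $v_1v_2\cdots v_t$ and $s_2bf_2$, and also its mirror image. Both are constrained forests of cost $t+1$. The degrees of $v_1$ and $v_t$ are three and one in the first forest, and one and three in the second. All other degrees are correct in both. Their average is therefore feasible for the linear program. ■

There are also computational limits on strengthening Theorem III.1. Placing one depot and one final location at a city turns a TSP instance into an MVMDP instance with the same optimal cost. Exact solution is therefore NP-hard for rectilinear costs in the plane [18], which satisfy (1) with $\lambda=2$. If only the triangle inequality is assumed, there is no polynomial-time approximation scheme unless P = NP [4].

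## V. Conclusions

For sites in the plane, with costs that satisfy the triangle inequality and lie within a constant factor of the distances, the factor 2 of [1] can be replaced by $1+\varepsilon$ in polynomial time. This holds for any number of vehicles and without symmetry. Two questions remain: whether the scheme can be made polynomial in dimension three and higher, and whether the factor $3/2$ is attainable for arbitrary symmetric metrics when $k$ is part of the input.

## References

[1] Rathinam, S., and Sengupta, R., "Lower and upper bounds for a symmetric multiple depot, multiple travelling salesman problem," Research Report UCB-ITS-RR-2006-2, University of California, Berkeley, 2006.

[2] Christofides, N., "Worst-case analysis of a new heuristic for the travelling salesman problem," Report 388, Carnegie Mellon University, 1976.

[3] Karlin, A. R., Klein, N., and Oveis Gharan, S., "A (slightly) improved approximation algorithm for metric TSP," *STOC*, 2021.

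[4] Papadimitriou, C. H., and Yannakakis, M., "The traveling salesman problem with distances one and two," *Mathematics of Operations Research*, vol. 18, 1993.

[5] Arora, S., "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *Journal of the ACM*, vol. 45, 1998.

[6] Mitchell, J. S. B., "Guillotine subdivisions approximate polygonal subdivisions," *SIAM Journal on Computing*, vol. 28, 1999.

[7] Bartal, Y., Gottlieb, L.-A., and Krauthgamer, R., "The traveling salesman problem: low-dimensionality implies a polynomial time approximation scheme," *SIAM Journal on Computing*, vol. 45, 2016.

[8] Yang, Y., and Liu, Z., "Approximating the multiple-depot multiple-terminal Hamiltonian path problem," *Discrete Optimization*, vol. 34, 2019.

[9] Zhao, J., Liu, Y., and Xiao, M., "A $(1+1/\sqrt2)$-approximation for the multiple-depot traveling salesman problem," arXiv:2609.19537, 2026.

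[10] Traub, V., Vygen, J., and Zenklusen, R., "Reducing Path TSP to TSP," *SIAM Journal on Computing*, vol. 51, 2022.

[11] Deppert, M., Kaul, M., and Mnich, M., "A $(3/2+\varepsilon)$-approximation for multiple TSP with a variable number of depots," *ESA*, 2023.

[12] Christalla, M., and Traub, V., "Approximation algorithms for Asymmetric Multi-Path TSP," arXiv:2611.26188, 2026.

[13] Adamaszek, A., Czumaj, A., Lingas, A., and Wojtaszczyk, J. O., "Approximation schemes for capacitated geometric network design," *ICALP*, 2011.

[14] Das, A., and Mathieu, C., "A quasipolynomial time approximation scheme for Euclidean capacitated vehicle routing," *Algorithmica*, vol. 73, 2015.

[15] Bodlaender, H. L., Cygan, M., Kratsch, S., and Nederlof, J., "Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth," *Information and Computation*, vol. 243, 2015.

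[16] Berger, A., Kozma, L., Mnich, M., and Vincze, R., "Time- and space-optimal algorithm for the many-visits TSP," *ACM Transactions on Algorithms*, vol. 16, 2020.

[17] Fernandez de la Vega, W., and Lueker, G. S., "Bin packing can be solved within $1+\varepsilon$ in linear time," *Combinatorica*, vol. 1, 1981.

[18] Garey, M. R., Graham, R. L., and Johnson, D. S., "Some NP-complete geometric problems," *STOC*, 1976.

## VI. Appendix

### A. Representative sets

The dynamic program must know which portals and hubs are connected inside a box. Listing all partitions of these points would take superpolynomial time, so we keep only a representative subfamily. The *join* of two partitions is their finest common coarsening.

**Theorem VI.1** (Bodlaender, Cygan, Kratsch and Nederlof [15]). Let $\mathcal P$ be a list of weighted partitions of a finite set $U$. In $|\mathcal P|\,2^{O(|U|)}$ deterministic steps, apart from sorting the weights, one can find a sublist $\mathcal P'$ of size at most $2^{|U|}$ with the following property. Whenever $\pi\in\mathcal P$ and a partition $\tau$ of $U$ have join $\{U\}$, some $\pi'\in\mathcal P'$ of weight at most that of $\pi$ also has join $\{U\}$ with $\tau$.

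For questions of connectivity only, we identify all depot positions with one vertex $r$. Let $\Omega$ be a set of points, and let $\beta$ be a finitely supported degree function that vanishes on $\Omega$. An *$(\Omega,\beta)$-fragment* is an arc multiset $X$ with three properties.

i. $\deg X=\beta$ outside $\Omega$.

ii. $X$ is balanced at every point of $\Omega$.

iii. Every location or end of $X$ in $\Omega$ is connected by $X$ to $\operatorname{supp}\beta\cup\{r\}$.

In particular, an $(\emptyset,\beta)$-fragment is just an arc multiset with degree function $\beta$. In the next two lemmas, $q=|\operatorname{supp}\beta|$.

**Lemma VI.1.** A list $\mathcal A$ of $(\Omega,\beta)$-fragments can be *reduced*, in time $2^{O(q)}$ times a polynomial in its size and the input length, to a sublist $\mathcal A'$ with at most $2^{q+1}$ members and the following property. If $X\in\mathcal A$, if $Y$ has no end in $\Omega$, and if $X+Y$ is rooted, then some $X'\in\mathcal A'$ has $c(X')\le c(X)$ and $X'+Y$ rooted. If $X+Y$ is a plan, so is $X'+Y$.

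*Proof:* Let $U=\operatorname{supp}\beta\cup\{r\}$. Apply Theorem VI.1 to the partitions of $U$ induced by the components of the fragments, with the costs as weights.

Let $\tau$ be the partition of $U$ induced by $Y$. Arcs of $X$ and arcs of $Y$ meet only in $U$, and every vertex of $U$ is connected to $r$ in $X+Y$. Hence the partition of $X$ has join $\{U\}$ with $\tau$. Theorem VI.1 supplies $X'\in\mathcal A'$, of no greater cost, such that $X'+Y$ connects all of $U$.

It remains to connect the other locations and ends of $X'+Y$ to $U$. Those in $\Omega$ are connected to $U$ by property iii. One that lies outside $\Omega\cup U$ is a location or an end of $Y$, so it has a path to $r$ in $X+Y$. Until that path first reaches $U$, it uses only arcs of $Y$. Thus $X'+Y$ is rooted.

Finally, the exchange does not alter degrees outside $\Omega$, and property ii gives balance inside $\Omega$. ■

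**Lemma VI.2.** Let the entries of $\beta$ be at most $3N$. In time $2^{O(q)}$ times a polynomial in the input length, one can compute a list $\mathcal L(\beta)$ of at most $2^{q+1}$ arc multisets with degree function $\beta$ that has the following property. If $\deg X=\beta$ and $X+Y$ is a plan, then $X'+Y$ is a plan for some $X'\in\mathcal L(\beta)$ with $c(X')\le c(X)$.

*Proof:* Consider the degree functions $\alpha\le\beta$ whose entries sum to at most $2q$. There are at most $\binom{6q}{2q}\le2^{6q}$ of them. We compute a list $\mathcal G(\alpha)$ for each, in order of increasing sum. The list $\mathcal G(0)$ contains only the empty multiset. For $\alpha\ne0$, form all sums $\Phi+e$, where $e$ is an arc with $\deg e\le\alpha$ and $\Phi\in\mathcal G(\alpha-\deg e)$. Reduce this list by Lemma VI.1 with $\Omega=\emptyset$.

We claim that if $\deg\Phi=\alpha$ and $\Phi+Y$ is rooted, then $\Phi'+Y$ is rooted for some $\Phi'\in\mathcal G(\alpha)$ of no greater cost. This follows by induction on the number of arcs. Take an arc $e$ of $\Phi$, apply the induction hypothesis to $\Phi-e$ and $Y+e$, and then apply Lemma VI.1.

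For every $\alpha$, find a cheapest multiset $\Psi_\alpha$ with degree function $\beta-\alpha$, if one exists. This requires one transportation problem for each colour. Let $\mathcal L(\beta)$ be the reduction of the list of all sums $\Phi'+\Psi_\alpha$ with $\Phi'\in\mathcal G(\alpha)$.

Given $X$ and $Y$, choose a spanning forest $\Phi\subseteq X$ of the underlying undirected graph of $X$, and put $\alpha=\deg\Phi$. The forest has at most $q$ arcs. Moreover, $\Phi+Y$ is rooted, and every point of $\operatorname{supp}\beta$ is a depot position or an end of $\Phi+Y$. By the claim, both properties persist when $\Phi$ is replaced by some $\Phi'\in\mathcal G(\alpha)$ of no greater cost. Hence $\Phi'+\Psi_\alpha+Y$ is rooted. It has the same degrees as $X+Y$, so it is a plan. Also $c(\Psi_\alpha)\le c(X-\Phi)$. A final application of Lemma VI.1 gives $X'$. ■

### B. The dynamic program

**Lemma VI.3.** For a feasible grid instance, one can find a plan that costs no more than any decomposable plan, in time $2^{O(h\log N+M)}$ times a polynomial in the input length.

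*Proof:* For every box $B$, in order of increasing volume, and every $\beta$ admissible for $B$, we compute a list $\mathcal T(B,\beta)$ of $(\Omega(B),\beta)$-fragments.

If $B$ is small, put $\mathcal T(B,\beta)=\mathcal L(\beta)$. Its members are fragments of the required type, because $\Omega(B)$ contains no location.

Otherwise, consider every cut of $B$, with children $B_1,B_2$, and all functions $\beta_0,\beta_1,\beta_2$ admissible for $B,B_1,B_2$ respectively. Form all sums

$$R+X_1+X_2,\qquad R\in\mathcal L(\beta_0),\quad X_1\in\mathcal T(B_1,\beta_1),\quad X_2\in\mathcal T(B_2,\beta_2). \tag{8}$$

Keep the sums that are $(\Omega(B),\beta)$-fragments, which can be checked directly. Reduce them by Lemma VI.1 to obtain $\mathcal T(B,\beta)$. At the end, output the cheapest plan that occurs in any list of the root box.

There are $N^{O(1)}$ boxes and cuts. By Lemma III.1, the number of lists and the number of sums (8) are both $2^{O(h\log N+M)}$. Each stored fragment is a sum of $N^{O(1)}$ members of lists $\mathcal L(\cdot)$, since a dissection has at most as many leaves as the volume of the root box. This proves the time bound.

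For correctness, take a decomposable plan $Z=\sum_BR_B$. We process the boxes of its dissection, children before parents, and modify $Z$. We maintain the following invariant: $Z$ is a plan of no greater cost than at the start, and it is the sum of the original $R_B$ for each unprocessed box $B$ and one member of $\mathcal T(B,\beta_B)$ for each maximal processed box $B$.

Let $B$ be the next box. By (D1) and (D2), $\deg R_B$ is admissible for $B$. Use Lemma VI.2 to replace $R_B$ by some $R\in\mathcal L(\deg R_B)$. If $B$ is small, then $\deg R_B=\beta_B$ and the invariant holds.

Otherwise, let $X$ be the sum of $R$ and the current fragments of the two children, and write $Z=X+Y$. No end of $Y$ lies in $\Omega(B)$. Indeed, arcs belonging to proper ancestors of $B$ end at hubs of those ancestors, which avoid $\Omega(B)$ by (5). All other arcs of $Y$ lie in boxes that do not meet the interior of $B$.

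The replacements made below $B$ changed degrees only in sets $\Omega(B')\subseteq\Omega(B)$. Hence $\deg X=\beta_B$ outside $\Omega(B)$. Since $Z$ is a plan and $Y$ avoids $\Omega(B)$, the multiset $X$ is balanced on $\Omega(B)$. For the same reason, a path in $Z$ from a point of $\Omega(B)$ to $r$ uses only arcs of $X$ until it reaches $\operatorname{supp}\beta_B\cup\{r\}$. So $X$ is an $(\Omega(B),\beta_B)$-fragment of the form (8). Lemma VI.1 replaces it by a member of $\mathcal T(B,\beta_B)$, and the invariant holds again.

After the root box is processed, $Z$ is a plan in one of its lists. The output therefore costs no more than the decomposable plan we started from. ■
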